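# Three Layers for Selection: The Depth Transformers Need to Choose a Causal Structure in Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Induction heads need two attention layers, and this fact underlies much of the mechanistic theory of in-context learning. *Selective* induction heads must also infer from the context which past token to copy. They have been observed in three-layer transformers trained on interleaved Markov chains with an unknown lag, but it was not known whether the third layer is necessary. In this work, we prove that three is the critical depth. With $K$ candidate lags and sufficiently weak dependence between tokens, every two-layer transformer that noticeably improves on the unigram predictor has size $\Omega(K/\log T)$ at context length $T$. The bound allows arbitrary Lipschitz MLPs and positional encodings, and it is tight up to logarithmic factors. In contrast, a three-layer attention-only transformer of size $O(\log^3 T)$ follows the entire learning curve of the Bayes predictor on the same data. Our construction evaluates the true likelihood of every lag at once and applies to any set of lags. With one added tokenwise map, it also handles unknown transition matrices. Finally, we show that small two-layer transformers do succeed when the dependence is strong. The third layer is thus needed for evidence that is spread over the distant past.

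## 1 Introduction

Small synthetic problems have become a standard way to study what happens inside a transformer. They come with a known optimal predictor, so one can ask which circuit computes it and what resources that circuit needs. The best understood example is the induction head (Olsson et al., 2022), which copies the continuation of an earlier occurrence of the current token. Two layers learn it on Markov data (Bietti et al., 2023; Edelman et al., 2024; Nichani et al., 2024), while one layer cannot represent it efficiently (Sanford et al., 2024). In these problems, the rule that says which token depends on which is the same for every sequence. Much less is known when the rule itself must be inferred from the context.

**The depth of in-context selection.** D'Angelo, Croce and Flammarion (2025) isolated this ability in a simple task. Each token depends on the token $k$ steps earlier, and the lag $k$ is drawn anew for each sequence from $K$ candidates. They found that three-layer transformers learn a *selective induction head*, whereas the two-layer models they trained fail. Their construction has $K$ heads and width $\Theta(KT)$. It ranks lags by a surrogate score whose consistency is proved only in special cases.

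Two basic questions remain. Does selection require more depth than induction? Can a small transformer select as well as the Bayes predictor? We answer both positively (Table 1).

| Model | Size | Guarantee |
|---|---|---|
| 3 layers (D'Angelo et al., 2025) | $K$ heads, width $\Theta(KT)$ | surrogate score |
| 2 layers with MLPs (Theorem 1) | $o(K/\log T)$ | risk at least $(1-o(1))R^0$ |
| 2 layers with MLPs (Proposition 1) | $O(K\log T)$ | Bayes risk |
| 3 layers, attention only (Theorem 2) | $O(\log^3T)$ | Bayes risk up to $O(R^0/K)$ |

*Table 1: **Summary of the results** for lags $\{1,\dots,K\}$ and binary tokens with correlation $1/K$. Here $R^0$ is the risk of the unigram predictor. The Bayes risk is $o(R^0)$ once $T\ge CK^2\log K$.*

**Two layers need nearly linear size.** We prove a lower bound on the expected next-token loss under the data distribution of the task (Sec. 5.1). It persists on contexts far longer than needed to identify the lag. The obstruction lies in the order of operations. In a two-layer model, the candidate parents must learn in the first layer which of them is to be copied. But the first layer only forms sums over individual tokens, and the lag is a property of pairs.

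**Three layers need polylogarithmic size.** Instead of storing the evidence for all lags in one embedding, we distribute it over positions (Sec. 5.2). After two layers, each candidate parent holds the log-likelihood of its own lag. The softmax of the third layer is then Bayes' rule. Polynomially many causal structures are compared with logarithmically many heads and coordinates.

Statistical proofs (App. A), an attention lemma (App. B) and further constructions (Apps. C and D) are given in the appendix.

## 2 Related Work

Rajaraman et al. (2024) represent in-context $k$-gram models with three single-head layers, and Ekbote et al. (2025) reduce this to two. A three-layer construction is therefore weak evidence that three layers are needed. For unknown structure, D'Angelo and Flammarion (2026) extend selective induction heads to mixtures of lags, with one head per layer and width at least the number of lags. Wei et al. (2026) implement Bayesian model averaging over parents with two layers in a related task. Dudley et al. (2026) do so for change points, with a size that grows with the number of candidates. Feder and Urbanke (2026) observe empirically that hidden source structure calls for more layers. To our knowledge, no two-layer lower bound was known for lag selection.

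Communication arguments give lower bounds for one layer (Sanford et al., 2023, 2024; Peng et al., 2024). Closest to our lower bound, Chen, Peng and Wu (2024) treat causal transformers of any constant depth on a worst-case function composition problem. We borrow their use of the causal mask and of the limited bandwidth of the last positions. In our task, however, a player who holds the prefix knows the lag and can announce it in $\log_2 K$ bits. We therefore split the prefix into residue classes and apply strong data processing inequalities (Ahlswede and Gács, 1976), as Hadar et al. (2019) do for distributed correlation estimation.

Our upper bound uses the classical Fourier method for computing all correlations of two strings (Stockham, 1966; Fischer and Paterson, 1974). Removing the softmax normalization with a dominant dummy position is also a known device (Akyürek et al., 2023; Giannou et al., 2023).

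## 3 Transformer Models

The lower bound holds for a broad class of models, while the main construction lies in a narrow subclass.

**General transformers.** The input is $X_{1:T}\in\mathcal S^T$, preceded by a fixed start token at position $0$. Position $t$ begins in an arbitrary state $h^{(0)}_t=e_t(X_t)\in\mathbb R^d$. Each of the $H$ heads of layer $l$ has its own matrices $A_{tj},V_{tj}\in\mathbb R^{d\times d}$ and computes
$$o_t=\sum_{j=0}^t\frac{e^{a_{tj}}}{\sum_{j'=0}^t e^{a_{tj'}}}\,V_{tj}h_j^{(l-1)},\qquad a_{tj}=h_t^{(l-1)\top}A_{tj}\,h_j^{(l-1)}.$$
The new state is $h^{(l)}_t=F^{(l)}_t(h_t^{(l-1)},o_t^1,\dots,o_t^H)$. After $L$ layers, the output $F^{\rm out}(h_T^{(L)})$ must be a probability vector on $\mathcal S$.

Letting the matrices depend on $(t,j)$ covers rotary and relative positional encodings. The maps $F$ cover MLPs of any width and depth, and also the concatenation used in disentangled transformers.

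**Size.** A transformer has *scale* $p$ if the following hold in the sup norm:

- all embeddings and matrix entries are bounded by $2^p$;
- all maps $F$ are $2^p$-Lipschitz and bounded by $2^p$ at the origin;
- $2^p\ge 2HdT$.

Its *size* is $s=Hdp$. This is the usual product of heads, width and precision, except that arithmetic is exact and $p$ only limits magnitudes.

**Attention-only transformers.** Here $e_t(x)$ is a token vector plus a position vector, and the matrices do not depend on $(t,j)$. Each layer adds its head outputs to the residual stream, and $F^{\rm out}$ is linear.

## 4 Interleaved Markov Chains and the Selection Task

**Data.** We use the model of D'Angelo et al. (2025). Let $P$ be a transition matrix on $\mathcal S$ with rows $P_x$, stationary law $\mu$, and all entries at least $\rho>0$. Then $\mu(y)\ge\rho$ and $S:=|\mathcal S|\le1/\rho$. Implicit constants may depend on $\rho$.

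Let $\mathcal K$ be a set of $K$ positive integers with maximum $m$, and draw the lag $k$ uniformly from $\mathcal K$. The tokens $X_1,\dots,X_m$ are independent with law $\mu$. For $n>m$, the token $X_n$ is drawn from $P_{X_{n-k}}$. Every token has marginal law $\mu$.

**Task.** Let $Y=X_{T+1-k}$ be the parent of the next token. The risk of a predictor $f$ is
$$R_T(f)=\mathbb E\,\mathrm{KL}\big(P_Y\,\|\,f(X_{1:T})\big).$$
For an interval of positions $J\subseteq(m,T]$, define normalized weights and a predictor by
$$w_r^J\propto\prod_{n\in J}P(X_{n-r},X_n)\quad(r\in\mathcal K),\qquad f^J=\sum_{r\in\mathcal K}w^J_r\,P_{X_{T+1-r}}.$$
The risk is minimized by the Bayes predictor $f^{(m,T]}$, whose risk we denote by $R_T^\star$. The unigram predictor $f\equiv\mu$ ignores the context and has risk $R^0=\sum_x\mu(x)\mathrm{KL}(P_x\|\mu)$.

**Strength of the dependence.** We measure the influence of a parent on its child by
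$$\delta=\max_{x,y}\left|\frac{P(x,y)}{\mu(y)}-1\right|.$$
Some row of $P$ is at total variation distance at least $\rho\delta$ from $\mu$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ therefore give
$$2\rho^3\delta^2\le R^0\le\delta^2.\tag{1}$$
We will repeatedly use a standard contraction estimate (compare Duchi et al., 2013).

**Lemma 1.** *Let $W$ be a channel and $\sigma$ a probability vector with $|W(y|x)/\sigma(y)-1|\le\gamma\le1/2$ for all $x,y$. For all input laws $\nu,\nu'$,*
$$\mathrm{KL}(\nu W\|\nu'W)\le2\gamma^2\|\nu-\nu'\|_1^2\le4\gamma^2\,\mathrm{KL}(\nu\|\nu').$$

*Proof.* We have $(\nu W-\nu'W)(y)=\sum_x(\nu-\nu')(x)\,(W(y|x)-\sigma(y))$, which is at most $\gamma\sigma(y)\|\nu-\nu'\|_1$ in absolute value. Also $\nu'W(y)\ge\sigma(y)/2$. Apply $\mathrm{KL}\le\chi^2$ and then Pinsker's inequality. ∎

## 5 How Many Layers Does In-Context Selection Need?

Our main results are the following two theorems.

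**Theorem 1 (Two layers).** *For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon,\rho)>0$ with the following property. Let $\mathcal K=\{1,\dots,K\}$, $T\ge3K$ and $\delta\ge1/T$. Every two-layer transformer $f$ with $R_T(f)\le(1-\varepsilon)R^0$ has size*
$$s\ \ge\ c\,\min\Big\{K,\ \frac1{K\delta^2\log T}\Big\}.$$

**Theorem 2 (Three layers).** *For every $P$, every lag set $\mathcal K$, every $T\ge3m$ and every $\varepsilon\in(0,1)$, there is a three-layer attention-only transformer $f$ with $O(\log\frac T\varepsilon)$ heads, width $O(\log 2m)$ and scale $O(\log\frac T\varepsilon)$ such that*
$$\big\|f-f^{(m,\,T-2m]}\big\|_\infty\le\varepsilon\quad\text{on every input.}$$
*Moreover,*
$$R_T(f)\le\varepsilon+\min\Big\{R_T^\star+8m\delta^2R^0,\ \ 2Ke^{-\rho^3\delta^2(T-3m)/8}\Big\}.\tag2$$

For $\mathcal K=\{1,\dots,K\}$, both theorems are governed by $K\delta^2$, which bounds the information carried by $K$ consecutive transitions. When it is polynomially small, two layers need polynomial size. In the same regime, three layers are Bayes optimal up to $o(R^0)$ at every context length $T\ge3K$. The simplest case already shows the full gap.

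**Corollary 1.** *Let $K\ge2$, $\mathcal K=\{1,\dots,K\}$, $T\ge3K$, and $P(x,y)=\frac12(1+xy/K)$ on $\mathcal S=\{\pm1\}$.*

1. *Every two-layer transformer with risk at most $0.99R^0$ has size $\Omega(K/\log T)$.*
2. *Some three-layer attention-only transformer of size $O(\log^3T)$ has risk at most $R_T^\star+9R^0/K$. Its risk is at most $R^0/K$ if $T\ge CK^2\log K$, for an absolute constant $C$.*

*Proof.* Here $\delta=1/K$, and we may take $\rho=1/4$. Apply Theorem 1 with $\varepsilon=0.01$ and Theorem 2 with $\varepsilon=R^0/(2K)$, using (1). ∎

At $T=\lceil CK^2\log K\rceil$, the third layer thus reduces the required size from $\widetilde\Omega(\sqrt T)$ to $O(\log^3T)$.

### 5.1 Proof of Theorem 1: Lower Bound for Two Layers

Split the sequence into the distant past $\mathcal D=\{1,\dots,T-K\}$ and the window $\mathcal W=\{T-K+1,\dots,T\}$ of candidate parents. For a prime $q$ chosen later, split $\mathcal D$ into its residue classes $\mathcal D_0,\dots,\mathcal D_{q-1}$ modulo $q$.

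**First step: reduction to short messages.** We first describe the only route by which the window can affect the output.

**Lemma 2.** *Let $f$ be a two-layer transformer, let $\xi\in(0,1)$, and put $s'=Hd\,(p+\log(1/\xi))$. There are functions*
$$M_g=M_g(X_{\mathcal D_g}),\qquad Z=Z(M,X_{\mathcal W}),\qquad \hat f=\hat f(Z,X_{\mathcal D}),$$
*where $M=(M_0,\dots,M_{q-1})$, such that $\|f-\hat f\|_\infty\le\xi$ on every input. Each $M_g$ has $O(Ks')$ bits, and $Z$ has $O(s')$ bits.*

*Proof.* Fix a head and a query. The *summary* of a nonempty set of keys is the pair formed by $\log\sum_je^{a_{tj}}$ and the softmax average of the values over that set. The attention output over a disjoint union of sets is a softmax average of their summaries, with the first components as scores and the second as values.

These operations are stable. Suppose that the values are bounded by $B$, and that all scores and values move by at most $\gamma$. Then the logarithm moves by at most $\gamma$. The average moves by at most $(1+2B)\gamma$, because the softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$.

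In two layers, all states, scores, values and summaries are bounded by $2^{O(p)}$. On this range, scores and values are $2^{O(p)}$-Lipschitz in the states. We round numbers to a grid of mesh $\gamma$, at a cost of $O(p+\log(1/\gamma))$ bits each.

Let $M_g$ list the rounded first-layer summary of $\mathcal D_g$ for every head and every query $e_t(x)$, with $t\in\mathcal W$ and $x\in\mathcal S$. It depends only on $X_{\mathcal D_g}$ and contains at most $KSH(d+1)$ numbers. From $M$ and $X_{\mathcal W}$ we obtain, for all $t\in\mathcal W$, approximations $\hat h_t$ of $h_t^{(1)}$ with error $2^{O(p)}\gamma$.

Let $Z$ list the rounded vector $\hat h_T$ and, for every second-layer head, the rounded summary of $\mathcal W$ computed with query $\hat h_T$ and key states $\hat h_t$.

By causality, the states $h_j^{(1)}$ with $j\le T-K$ are functions of $X_{\mathcal D}$. Hence $(Z,X_{\mathcal D})$ determines every second-layer head output at position $T$, and then $f$, up to an error $2^{O(p)}\gamma$. Take $\gamma=\xi2^{-Cp}$ with $C$ large enough. ∎

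**Second step: the messages do not reveal the lag.** For most lags, a token and its parent lie in different residue classes. The evidence is then split between messages that are computed separately.

**Lemma 3.** *Let $\delta\le1/10$, and let $r\in\mathcal K$ not be divisible by $q$. Suppose that each $M_g(X_{\mathcal D_g})$ takes at most $e^\ell$ values. Let $\mathcal L_r$ be the law of $M$ given $k=r$, and $\mathcal L_0$ its law when the tokens are independent with law $\mu$. Then*
$$\mathrm{TV}(\mathcal L_r,\mathcal L_0)\le T2^{-q}+8\delta\sqrt{q\ell}.$$

*Proof.* Put $Q(x,y)=2P(x,y)-\mu(y)$. This is a transition matrix with stationary law $\mu$, and $|Q(x,y)/\mu(y)-1|\le2\delta$.

We can generate $X_{\mathcal D}$ by tossing a fair coin at each position $n>K$. On tails, we draw $X_n$ from $\mu$. On heads, we draw it from $Q_{X_{n-r}}$ and join $n-r$ and $n$ by an edge. The resulting graph $\mathcal G$ is a disjoint union of paths with step $r$. Given $\mathcal G$, these paths carry independent stationary $Q$-chains.

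With probability at least $1-T2^{-q}$, every path has at most $q$ vertices. Condition on such a graph. Since $q$ is a prime that does not divide $r$, the vertices of each path lie in distinct residue classes. The tokens within one class are therefore independent with law $\mu$. Hence $\mathcal L_0$ is the product of the marginals of the conditional law $\mathcal L_{\mathcal G}$ of $M$, and
$$\mathrm{KL}(\mathcal L_{\mathcal G}\|\mathcal L_0)=\sum_gI(M_g;M_{<g})\le\sum_gI(M_g;X_{\mathcal D\setminus\mathcal D_g}).\tag3$$

Fix $g$. For $n\in\mathcal D_g$, let $O_n$ list the symbols at the neighbors of $n$ in $\mathcal G$, of which there are at most two. The pairs $(X_n,O_n)$ are independent, since they lie on different paths. By the Markov property, $X_{\mathcal D_g}$ and $X_{\mathcal D\setminus\mathcal D_g}$ are independent given $O=(O_n)_{n\in\mathcal D_g}$.

Given $X_n=x$, the neighbors of $n$ are independent. The child has law $Q(x,\cdot)$ and the parent has law $\mu(\cdot)Q(\cdot,x)/\mu(x)$. Both have density in $[1-2\delta,1+2\delta]$ with respect to $\mu$. Thus Lemma 1 applies to the channel $X_n\to O_n$ with $\gamma=5\delta$. With all indices ranging over $\mathcal D_g$,
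$$\begin{aligned}
I(M_g;X_{\mathcal D\setminus\mathcal D_g})\le I(M_g;O)&\le\sum_nI(M_g,O_{<n};O_n)\le\sum_nI(M_g,X_{<n};O_n)\\
&\le100\delta^2\sum_nI(M_g,X_{<n};X_n)\\
&=100\delta^2\,I(M_g;X_{\mathcal D_g})\le100\delta^2\ell .
\end{aligned}$$
The third inequality holds because $O_{<n}$ is generated from $X_{<n}$ with independent noise. The fourth is Lemma 1, applied to the conditional law of $X_n$ given $(M_g,X_{<n})$ and to $\mu$. The equality uses the independence of the $X_n$.

By (3) and Pinsker's inequality, $\mathrm{TV}(\mathcal L_{\mathcal G},\mathcal L_0)\le8\delta\sqrt{q\ell}$. Averaging over $\mathcal G$ proves the lemma. ∎

**Third step: the parent is not copied.** In this step, constants depend on $\varepsilon$ and $\rho$. Suppose that $s<c\min\{K,1/(K\delta^2\log T)\}$. Since $s\ge1$, we have $\delta\le1/10$ when $c$ is small.

Apply Lemma 2 with $\xi=\varepsilon R^0/(8S)$. By (1) and $\delta\ge1/T$, we have $\log(1/\xi)=O(p)$, so $s'=O(s)$. Let $\tilde f$ be the vector $\hat f+\xi\mathbf 1$ normalized to sum to one. Then $f\le(1+2S\xi)\tilde f$ entrywise, and so
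$$R_T(f)\ge R_T(\tilde f)-\varepsilon R^0/4.\tag4$$

Put $U=(k,X_{\mathcal D},Z)$, and let $\nu_U$ be the law of the parent $Y$ given $U$. Define
$$\Delta=\mathbb E\,\mathrm{TV}(\nu_U,\mu)=\mathrm{TV}\big(\mathrm{law}(Y,U),\ \mu\otimes\mathrm{law}(U)\big).$$
The predictor $\tilde f$ is a function of $U$, and the best such predictor is $\nu_UP$. Lemma 1 and (1) give
$$R_T(\tilde f)\ge R^0-\mathbb E\,\mathrm{KL}(\nu_UP\|\mu P)\ge R^0-8\delta^2\Delta\ge(1-4\Delta/\rho^3)R^0.\tag5$$

It remains to bound $\Delta$. Consider the modified process in which the tokens in $\mathcal W$ are drawn independently from $\mu$, independently of $(k,X_{\mathcal D})$. By the chain rule, the KL divergence from the true law of $(k,X_{1:T})$ to the modified law is $KR^0\le K\delta^2$. Let $\Delta'$ be the analogue of $\Delta$ for the modified process. Pinsker's inequality and the triangle inequality give $\Delta\le\Delta'+\delta\sqrt{2K}$.

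For a fixed value of $M$, with $X_{\mathcal W}\sim\mu^{\otimes K}$ and $Z=Z(M,X_{\mathcal W})$, put
$$\varphi(M,r)=\mathrm{TV}\big(\mathrm{law}(X_{T+1-r},Z),\ \mu\otimes\mathrm{law}(Z)\big)\in[0,1].$$
Since $Z$ depends on $X_{\mathcal D}$ only through $M$,
$$\Delta'=\frac1K\sum_{r=1}^K\mathbb E_{M\sim\mathcal L_r}\varphi(M,r).$$

We now use the random access code argument (Ambainis et al., 2002). For fixed $M$, independence of the window tokens gives $\sum_rI(X_{T+1-r};Z)\le I(X_{\mathcal W};Z)=O(s)$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_r\varphi(M,r)=O\big(\sqrt{s/K}\big)\quad\text{for every }M.$$
Replacing each $\mathcal L_r$ by $\mathcal L_0$ in $\Delta'$ costs at most the average of $\mathrm{TV}(\mathcal L_r,\mathcal L_0)$. At most a fraction $1/q$ of the lags are divisible by $q$. For the others, Lemma 3 applies with $\ell=O(Ks)$. Altogether,
$$\Delta\le\frac1q+T2^{-q}+O\Big(\sqrt{s/K}+\delta\sqrt{qKs}\Big).$$

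Put $\varepsilon'=\varepsilon\rho^3/32$ and $q_0=\lceil\log_2T+1/\varepsilon'\rceil$. By Bertrand's postulate, we can choose a prime $q\in[q_0,2q_0]$. The first two terms are then at most $\varepsilon'$ each. The last is $O(\sqrt c)$, which is at most $2\varepsilon'$ for small $c$.

Thus $4\Delta/\rho^3\le\varepsilon/2$. By (4) and (5), $R_T(f)\ge(1-3\varepsilon/4)R^0>(1-\varepsilon)R^0$, which proves Theorem 1. ∎

### 5.2 Proof of Theorem 2: Construction for Any Set of Lags

The first two layers will deliver to each candidate parent $T+1-r$ the table of counts
$$N_r(a,b)=\#\{n:\ m<n\le T-2m,\ X_{n-r}=a,\ X_n=b\}.$$
These counts are correlations, and we compute them in the Fourier domain. This requires attention with oscillating weights.

**Attention at an imaginary temperature.** The initial state contains the constant $1$, the flag $\mathbb 1[j=0]$, the one-hot token (zero at position $0$), and positional features specified below. Each layer writes into fresh coordinates, and a complex number occupies two of them.

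Call $v_j$ *linear* if it is a fixed complex-valued linear function of the state $h_j$ and $v_0=0$. Call $\theta_{tj}$ *bilinear* if it equals $h_t^\top Ah_j$ for a fixed real matrix $A$ and $\theta_{t0}=0$. A function of positions of the form $\sum_{l=1}^na_l(t)b_l(j)$, set to zero at $j=0$, becomes bilinear once $2n$ positional features are added.

**Lemma 4.** *Let $\theta_{tj}$ and $\kappa_{tj}$ be bilinear, with $|\theta_{tj}|\le\Theta$ and $\kappa_{tj}\in\{0\}\cup[1,\infty)$. Let $u_j$ and $v_j$ be linear and bounded by $B\ge1$. For $\varepsilon\in(0,1)$, put $N=\Theta+\log(2TB/\varepsilon)$. One attention-only layer with $O(N)$ heads computes, at every position $t$ and within $\varepsilon$, either of the sums*
$$\sum_{1\le j\le t:\ \kappa_{tj}=0}e^{\mathrm i\theta_{tj}}v_j,\qquad\sum_{1\le j\le t:\ \kappa_{tj}=0}e^{\mathrm i\theta_{tj}}u_jv_j.$$
*Its output at position $0$ is exactly zero. If the given forms have coefficients $O(1)$, its weights are at most $e^{O(N)}$.*

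The heads evaluate the sum at several real inverse temperatures, and a fixed linear combination extrapolates to the value $\mathrm i$. The proof is in App. B.

**Blocks and frequencies.** Put $\beta(t)=\lfloor(T-t)/m\rfloor$ and $\mathcal B_g=\{1\le t\le T:\beta(t)=g\}$. The block $\mathcal B_0$ contains the candidate parents, and larger indices lie further in the past. Give position $t$ the frequency
$$\alpha_t=\frac{\pi\,(2(t\bmod m)+1)}{2m}.$$
For a block of $m$ positions and an integer $x$ with $|x|<2m$,
$$\frac1m\sum_{t\in\mathcal B_g}\cos(\alpha_tx)=\mathbb 1[x=0].\tag6$$
Indeed, for $x\ne0$ the sum equals $\sin(\pi x)/(2\sin\frac{\pi x}{2m})=0$.

Lemma 4 needs small phases. Let $x_l$ be the $\lceil\log_24m\rceil$ binary digits of $x\bmod4m$, and let $\omega_l(t)\in[0,2\pi)$ equal $2^l\alpha_t$ modulo $2\pi$. Since $4m\alpha_t\in2\pi\mathbb Z$,
$$\alpha_tx\equiv\sum_l\omega_l(t)\,x_l\pmod{2\pi}.\tag7$$
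The right-hand side has $O(\log2m)$ terms and magnitude $O(\log2m)$.

As a running example, take $T=12$ and $\mathcal K=\{1,2,3\}$. Positions $7,8,9$ will compute Fourier coefficients of $X_{1:6}$ and $X_{4:6}$. Positions $12,11,10$ will combine them into the counts for lags $1,2,3$.

**First layer: one frequency per position.** For all symbols $a$ and $b$, position $t$ computes
$$\Phi_t(a)=\sum_{j\ge1:\ \beta(j)-\beta(t)\in\{1,2\}}e^{-\mathrm i\alpha_tj}\,\mathbb 1[X_j=a],\qquad
\Psi_t(b)=\sum_{j>m:\ \beta(j)-\beta(t)=1}e^{\mathrm i\alpha_tj}\,\mathbb 1[X_j=b].$$
All these keys precede $t$. With $z=\beta(j)-\beta(t)$, the masks are $\kappa_{tj}=(z-1)(z-2)$ for $\Phi$ and $\kappa_{tj}=(z-1)^2+\mathbb 1[j\le m]$ for $\Psi$. Each needs $O(1)$ positional features of magnitude $O(T^2)$. The phases are given by (7), so Lemma 4 applies with $\Theta=O(\log2m)$.

**Second layer: one lag per position.** Position $t\in\mathcal B_0$ is responsible for the lag $r=T+1-t$. We claim that
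$$N_r(a,b)=\frac1m\,\mathrm{Re}\sum_{j\ge1:\ \beta(j)\ge1}e^{-\mathrm i\alpha_jr}\,\Phi_j(a)\Psi_j(b).\tag8$$
For $g\ge1$, the keys $j\in\mathcal B_g$ contribute
$$\sum_{n\in\mathcal B_{g+1},\ n>m}\ \ \sum_{n'\in\mathcal B_{g+1}\cup\mathcal B_{g+2}}\mathbb 1[X_{n'}=a,\,X_n=b]\ \frac1m\sum_{j\in\mathcal B_g}\cos\big(\alpha_j(n-n'-r)\big).$$
If $\mathcal B_{g+1}$ is nonempty, then $\mathcal B_g$ has $m$ positions. Also $|n-n'-r|<2m$. By (6), only the term $n'=n-r$ survives. This term is present, because $n>m\ge r$ implies $n-r\in\mathcal B_{g+1}\cup\mathcal B_{g+2}$. Summing over $g\ge1$ counts each $n\in(m,T-2m]$ once, which proves (8).

The sum in (8) is of the second type in Lemma 4. Its mask is $\mathbb 1[\beta(j)=0]$. Its phase is (7), with the key supplying the frequency and the query supplying the digits of $T+1-t$.

To obtain the counts within $\eta\in(0,1)$, run the first layer with accuracy $\eta/(8T)$ and the second with accuracy $\eta/2$. Since $|\Phi|\le2m$ and $|\Psi|\le m$, the first-layer errors change (8) by at most $\eta/2$. We may take $B=2m+1\le T$. At all positions, including those outside $\mathcal B_0$, the count coordinates are then at most $2T^3$ in absolute value.

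**Third layer: Bayes' rule.** A single head gives key $j$ the score
$$\sum_{a,b}\hat N_j(a,b)\log P(a,b)-\Gamma\,\mathbb 1[T+1-j\notin\mathcal K],$$
where $\hat N_j$ is the table stored at position $j$. The value is $P_{X_j}$ for $j\ge1$ and $\mu$ for $j=0$. Both are linear functions of the state.

Take $\Gamma=4T^3S^2\log(1/\rho)+\log(2T/\eta)$. For the query $T$, the penalized keys then receive total weight at most $\eta$. At $j=T+1-r$ with $r\in\mathcal K$, the score is within $S^2\eta\log(1/\rho)$ of
$$\sum_{m<n\le T-2m}\log P(X_{n-r},X_n).$$
The attention weights are therefore within $O(\eta)$ of the posterior $w^{(m,T-2m]}$ in $\ell_1$.

**Output layer.** We read off the output of this head. It is a probability vector within $O(\eta)$ of $f^{(m,T-2m]}$. Both vectors have entries at least $\rho$, so their risks also differ by $O(\eta)$. Take $\eta$ to be a small constant times $\varepsilon$.

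We have used Lemma 4 $O(S^2)$ times with $N=O(\log(T/\varepsilon))$, together with $O(S^2+\log2m)$ coordinates. This gives the stated heads, width and scale. The bound (2) follows from Lemma 5 below and the inequality $R_u^\star\le R^0$. ∎

### 5.3 Comparison with the Bayes Predictor

The construction uses the true likelihood, so it does not rely on the open Claim 1 of D'Angelo et al. (2025). Its only statistical loss is that the posterior omits the last $2m$ transitions. The following lemma, proved in App. A, bounds this loss.

**Lemma 5.** *For every interval $J\subseteq(m,T]$,*
$$R_T(f^J)\le\mathbb E\log(1/w_k^J)\le2Ke^{-\rho^3\delta^2|J|/8}.$$
*For $m\le t\le T$,*
$$R_T(f^{(m,t]})\le R_T^\star+\min\{1,4\delta^2\}\sum_{u=t}^{T-1}R_u^\star.$$

### 5.4 Tightness and Extensions

**When two layers suffice.** Two layers succeed if they can store either a score for every lag or enough recent tokens to identify the lag.

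**Proposition 1.** *Let $T\ge3m$ and $\varepsilon\in(0,1)$.*

1. *A two-layer transformer of size $O(m\log T)$ computes the Bayes predictor exactly.*
2. *For $1\le n\le T-m$, a two-layer attention-only transformer of size $O(n^2\log(T/\varepsilon))$ has risk at most $\varepsilon+2Ke^{-\rho^3\delta^2n/8}$.*

By the first part, Theorem 1 is tight up to logarithmic factors when $\delta\le1/K$ and the Bayes predictor meets the target risk. By the second, polylogarithmic size suffices when $\delta$ is constant. Some assumption of weak dependence is therefore necessary for a polynomial lower bound.

**All positions at once.** Theorem 2 predicts at a given position $T$, as the task specifies. One more layer serves all positions with the same weights.

**Proposition 2.** *There is a four-layer attention-only transformer, with heads, width and scale as in Theorem 2, whose output at every position $t\in[4m,T]$ has risk at most*
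$$\varepsilon+16mK\log(1/\rho)\,e^{-\rho^3\delta^2(t-4m)/8}.$$

**Unknown transition matrix.** The first two layers only compute counts. Learning $P$ in context, together with the lag, therefore costs no further attention layer.

**Proposition 3.** *Draw $P$, independently of $k$, from any prior on matrices with entries at least $\rho$, and draw the first $m$ tokens from a fixed law. A three-layer transformer, with heads, width and scale as in Theorem 2 and one nonlinear tokenwise map, computes within $\varepsilon$ the average of $P_{X_{T+1-k}}$ under the joint posterior of $(k,P)$ given $X_{1:T-2m}$.*

## 6 Discussion

**What the third layer provides.** The two proofs describe the same sequence of operations. One layer brings pairs of tokens together. A second sums the evidence and delivers it to the candidate parents. A third copies from the most likely ones. Proposition 1 merges two of these stages, and pays with a width that grows with the number of lags or with the number of observations.

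**Limitations.** Our results are asymptotic and concern representation. They do not by themselves explain experiments with a handful of lags. The three-layer construction uses polynomially large weights that nearly cancel, and we do not claim that gradient descent finds it. For $\delta\gg1/K$, a gap remains between our upper and lower bounds for two layers. We also do not know whether the fourth layer in Proposition 2 can be removed at the same size and context length.

## 7 Conclusion

We determined the depth that small transformers need to select a lag in context. When the evidence is diffuse, two layers must be nearly as large as the number of candidates to improve on the unigram predictor. Three attention-only layers of polylogarithmic size match the Bayes predictor. Selective induction therefore separates three layers from two, as ordinary induction separates two from one.

---

**Organization of the Appendix.** App. A proves Lemma 5, and App. B proves Lemma 4. App. C gives the two-layer constructions of Proposition 1. App. D proves Propositions 2 and 3.

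## A Statistical Analysis of the Predictor

**Concentration of the weights.** Since $f^J\ge w_k^JP_Y$ entrywise, we have $R_T(f^J)\le\mathbb E\log(1/w_k^J)$. Fix the true lag $k$ and put $L_r=w_r^J/w_k^J$. Then
$$\log\frac1{w_k^J}=\log\Big(1+\sum_{r\ne k}L_r\Big)\le2\log\Big(1+\sum_{r\ne k}\sqrt{L_r}\Big)\le2\sum_{r\ne k}\sqrt{L_r}.$$
It suffices to show that $\mathbb E\sqrt{L_r}\le(1-\rho^3\delta^2/8)^{|J|}$ for each $r\ne k$.

Let $b(x,x')=\sum_y\sqrt{P(x,y)P(x',y)}\le1$. Define a tilted process that follows the true law before $J$. At each $n\in J$, it draws $X_n=y$ with probability
$$\frac{\sqrt{P(X_{n-k},y)\,P(X_{n-r},y)}}{b(X_{n-k},X_{n-r})}.$$
In this process, every symbol has conditional probability at least $\rho$ at every step. Writing $\widetilde{\mathbb E}$ for its expectation,
$$\mathbb E\sqrt{L_r}=\widetilde{\mathbb E}\prod_{n\in J}b(X_{n-k},X_{n-r}).$$

Some row of $P$ is at total variation distance at least $\rho\delta$ from $\mu$, and $\mu$ is a mixture of the rows. So two rows are at distance at least $\rho\delta$ from each other. For every $x$ there is thus an $x'$ with $\mathrm{TV}(P_x,P_{x'})\ge\rho\delta/2$. For this pair,
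$$b(x,x')\le\sqrt{1-\mathrm{TV}(P_x,P_{x'})^2}\le1-\rho^2\delta^2/8.$$

Let $u=\min(k,r)$. The tokens $X_{1:n-u-1}$ determine all factors with index below $n$, and one argument of the factor with index $n$. The other argument, $X_{n-u}$, takes the corresponding value $x'$ with conditional probability at least $\rho$. This factor therefore has conditional expectation at most $1-\rho^3\delta^2/8$. Removing the factors from last to first proves the claim.

**Cost of the omitted transitions.** Write $w^t=w^{(m,t]}$ and $f^t=f^{(m,t]}$. Since $f^T$ is the law of $X_{T+1}$ given $X_{1:T}$,
$$R_T(f^t)=R_T^\star+\mathbb E\,\mathrm{KL}(f^T\|f^t).$$
For fixed $X_{1:T}$, the vectors $f^T$ and $f^t$ are the images of $w^T$ and $w^t$ under the channel $r\mapsto P_{X_{T+1-r}}$. This channel contracts the KL divergence by the factor $\min\{1,4\delta^2\}$, by Lemma 1 if $\delta\le1/2$ and by data processing otherwise. Finally, the chain rule gives
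$$\mathbb E\,\mathrm{KL}(w^T\|w^t)=I(k;X_{t+1:T}\mid X_{1:t})=\sum_{u=t}^{T-1}I(k;X_{u+1}\mid X_{1:u})=\sum_{u=t}^{T-1}R_u^\star.$$
This proves Lemma 5. ∎

## B Attention with Oscillating Weights

Write $J_t=\{1\le j\le t:\kappa_{tj}=0\}$.

**Removing the normalization.** For $\lambda\in[0,1]$ and $\Lambda\ge1$, consider the head with values $\Lambda v_j$ and scores
$$\lambda\theta_{tj}+(\mathbb 1[j=0]-\kappa_{tj})\log\Lambda.$$
Put $z_j=e^{\lambda\theta_{tj}}\Lambda^{-\kappa_{tj}}$ and $z=\sum_{j=1}^tz_j\le Te^\Theta$. The head outputs $\sum_{j=1}^tz_jv_j/(1+z/\Lambda)$.

Dropping the denominator changes this by at most $Bz^2/\Lambda$. Dropping the keys outside $J_t$ changes it by at most $BTe^\Theta/\Lambda$. The output is therefore within $2BT^2e^{2\Theta}/\Lambda$ of $\sum_{j\in J_t}e^{\lambda\theta_{tj}}v_j$. At $t=0$ it equals $\Lambda v_0=0$.

**Extrapolating the temperature.** Take the nodes $\lambda_h=h/D$ for $h=0,\dots,D$. Their Lagrange coefficients at the point $\mathrm i$ are
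$$c_h=\prod_{g\ne h}\frac{\mathrm i-\lambda_g}{\lambda_h-\lambda_g}.$$
Since $|\mathrm i-\lambda_g|\le\sqrt2$,
$$\sum_h|c_h|\le\sum_h\frac{(\sqrt2D)^D}{h!\,(D-h)!}=\frac{(2\sqrt2D)^D}{D!}\le8^D.$$

Let $\theta$ be real with $|\theta|\le\Theta$. On the convex hull of the nodes and $\mathrm i$, the derivative of order $D+1$ of $\lambda\mapsto e^{\lambda\theta}$ is bounded by $\Theta^{D+1}e^\Theta$. For $D\ge8\Theta$, the Hermite–Genocchi formula for the interpolation error gives
$$\Big|e^{\mathrm i\theta}-\sum_hc_he^{\lambda_h\theta}\Big|\le e^\Theta\frac{(\sqrt2\,\Theta)^{D+1}}{(D+1)!}\le e^\Theta2^{-D}.$$

Use one head for each $\lambda_h$, and multiply its values by $c_h$. This multiplication is a real linear map on two coordinates. The sum of the heads differs from $\sum_{j\in J_t}e^{\mathrm i\theta_{tj}}v_j$ by at most
$$TBe^\Theta2^{-D}+2\cdot8^DBT^2e^{2\Theta}/\Lambda.$$
Each term is at most $\varepsilon/2$ if
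$$D=\lceil8\Theta+\log_2(2TB/\varepsilon)\rceil,\qquad\Lambda=4\cdot8^DBT^2e^{2\Theta}/\varepsilon.$$
Then $D=O(N)$ and $\Lambda=e^{O(N)}$, which proves the claim for the first sum.

**Products.** By treating real and imaginary parts separately, we may assume that $u_j$ is real. Put $\zeta=\varepsilon/(TB^3)$. The phase $\theta_{tj}+\zeta u_j$ is bilinear, because the query has a constant coordinate. It is bounded by $\Theta+1$. Moreover,
$$\left|\frac{e^{\mathrm i(\theta_{tj}+\zeta u_j)}-e^{\mathrm i\theta_{tj}}}{\mathrm i\zeta}-e^{\mathrm i\theta_{tj}}u_j\right|\le\frac{\zeta B^2}2.$$
After multiplying by $v_j$ and summing over $j$, this contributes an error of at most $\varepsilon/2$.

Compute the first type of sum for both phases in parallel, each with accuracy $\zeta\varepsilon/4$. Absorb the factors $\pm1/(\mathrm i\zeta)$ into the values. The total error is at most $\varepsilon$. Since $\log(1/\zeta)=O(N)$, the bounds on heads and weights are unchanged. This proves Lemma 4. ∎

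## C Two-Layer Constructions

**One coordinate per lag.** The first layer has one head with uniform attention. If $0\le t-j\le m$, the matrix $V_{tj}$ writes $t+1$ times the one-hot vector of $X_j$ into slot $t-j$. Otherwise $V_{tj}=0$. Position $t$ thus holds its last $m+1$ tokens exactly. For each $r\in\mathcal K$, the tokenwise map writes $\log P(X_{t-r},X_t)$ if $t>m$, and $0$ otherwise.

The second layer sums these numbers with another uniform head, again scaling the values by $t+1$. Its tokenwise map applies a softmax to the $K$ sums and forms the Bayes mixture.

After clipping the one-hot coordinates to $[0,1]$, both tokenwise maps are $O(1)$-Lipschitz. We have $H=1$, $d=O(m)$ and $p=O(\log T)$.

**One head per observation.** As in Wei et al. (2026), we form the log-likelihood inside a second-layer attention score. For $g=1,\dots,n$, a first-layer head with scores $-\Gamma(j-t+g)^2$ copies the one-hot vector of $X_{t-g}$ into a separate slot.

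In the second layer, the query $T$ gives the key $j$ the score
$$\sum_{g=1}^n\log P(X_{j-g},X_{T+1-g})-\Gamma\,\mathbb 1[T+1-j\notin\mathcal K],$$
which is bilinear in the stored vectors. The values are $P_{X_j}$, and $\mu$ at position $0$.

For $j=T+1-r$, the sum is the log-likelihood of lag $r$ on $J=(T-n,T]$. With $\Gamma$ polynomial in $T/\varepsilon$, the copying and masking errors change the output by at most $\rho\varepsilon$. Lemma 5 then gives the risk bound. We have $H=n$, $d=O(n)$ and $p=O(\log(T/\varepsilon))$, which completes the proof of Proposition 1. ∎

## D Extensions of the Three-Layer Construction

**Proof of Proposition 2.** Align the blocks with the start of the sequence by setting $\beta(t)=-\lceil t/m\rceil$, and keep the first layer. Assign to position $t$ the lag $r(t)=1+(t\bmod m)$. Write $g=\lceil t/m\rceil$.

In the second layer, position $t$ evaluates the sum in (8) with $r=r(t)$, over all blocks before its own. This is the sum over all $1\le j\le t$ minus the sum with mask $(\beta(j)-\beta(t))^2$, so Lemma 4 applies. By the proof of (8), position $t$ obtains the counts for lag $r(t)$ on $(m,(g-2)m]$.

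In the third layer, position $t\ge4m$ attends to the positions $j$ of the previous block with $r(j)\in\mathcal K$. The scores are the log-likelihoods and the values are $r(j)$. Let $J=(m,(g-3)m]$, so that $|J|\ge t-4m$. With polynomially small numerical errors, the output $\bar k$ is within $1/8$ of $\sum_rr\,w_r^J$. Hence
$$|\bar k-k|\le\tfrac18+m(1-w_k^J).$$
By Markov's inequality, the bound $1-w\le\log(1/w)$ and Lemma 5,
$$\mathbb P\big(|\bar k-k|>\tfrac14\big)\le16mK\,e^{-\rho^3\delta^2(t-4m)/8}.$$

The fourth layer uses the scores $\Gamma\,(2j(t+1-\bar k)-j^2)$ and the values $P_{X_j}$, with $\mu$ at position $0$. Up to a term that does not depend on $j$, the score is $-\Gamma(j-t-1+\bar k)^2$.

If $|\bar k-k|\le1/4$, the true parent beats every other key by at least $\Gamma/2$. The loss is then at most $\varepsilon$ for a suitable $\Gamma=O(\log(T/\varepsilon))$. Otherwise the loss is at most $\log(1/\rho)$, since all output entries are at least $\rho$. ∎

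**Proof of Proposition 3.** Let $\Pi$ be the prior. For a real table $N$, define
$$\mathcal Z(N)=\int\prod_{a,b}P(a,b)^{N(a,b)}\,d\Pi(P),\qquad\bar P(N)=\frac1{\mathcal Z(N)}\int P\prod_{a,b}P(a,b)^{N(a,b)}\,d\Pi(P).$$
The predictor in the statement equals
$$\frac{\sum_{r\in\mathcal K}\mathcal Z(N_r)\,\bar P(N_r)_{X_{T+1-r}}}{\sum_{r\in\mathcal K}\mathcal Z(N_r)}.$$
The partial derivatives of $\log\mathcal Z$ are means of $\log P(a,b)$ under a tilted prior. Those of $\bar P$ are covariances between $\log P(a,b)$ and entries of $P$. Both functions are therefore $O(1)$-Lipschitz.

Keep the first two layers of Sec. 5.2. After the second, add the tokenwise map that writes $\log\mathcal Z(\hat N_j)$ and the row $\bar P(\hat N_j)_{X_j}$, with the uniform law at position $0$. After clipping the one-hot token to $[0,1]$, this map is $O(1)$-Lipschitz.

The third layer uses these two quantities as score and value, with the same mask as before. The error estimates of Sec. 5.2 apply unchanged up to constants. ∎
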